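\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\Pc}{\mathbf{P_c}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Naming the Rumor Culprit Beyond Trees: A Sharp Expansion Threshold
for Large-Degree Networks with Limited Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of several suspects starts a rumor, which spreads through a known network
under the susceptible-infected (SI) model. Can the culprit be named from a single
late snapshot when the network has cycles and no symmetry? On regular trees, Dong,
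Zhang and Tan showed that the maximum {\it a posteriori} (MAP) estimator becomes
reliable as the degree grows, however many suspects there are. We show that
expansion can replace the tree structure. Consider an infinite network of maximum
degree $\delta$ in which every finite set $X$ has at least $\beta\delta|X|$
neighbors, and whose neighborhoods satisfy a limited-overlap condition. That
condition holds if the adjacency operator has norm $\mathcal{O}(\sqrt{\delta})$,
and it is automatic if $\beta=1-o(1)$. First, if $\beta$ stays above a constant
larger than $1/2$, the correct detection probability tends to one as
$\delta\to\infty$. The convergence is uniform in the number of infected nodes, the
suspect set and the prior, and one estimator serves all of them. Second, the
constant $1/2$ is sharp: there are networks with $\beta=1/2-1/\delta$ and adjacency
norm at most $3\sqrt{\delta}$ in which, for arbitrarily large suspect sets, late
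snapshots are asymptotically worthless. Third, in large-degree finite networks whose small sets
satisfy the same conditions, a uniformly random source can be placed in a list of
size independent of the outbreak, as long as the outbreak is a sufficiently small
power of the largest set size covered by the conditions. The analysis rests on a
family of exact martingales for the SI process on networks with cycles.
\end{abstract}

\section{Introduction}

An investigator who meets a rumor, an epidemic or a computer virus usually arrives
late. The contact network may be known, and so may the set of affected nodes, but
the order of events is lost. The source detection problem, formulated by Shah and
Zaman \cite{SZ11} for the susceptible-infected (SI) model, asks how much such a
snapshot reveals about the node at which the spreading began.

Dong, Zhang and Tan \cite{DZT} added a set of suspects to this problem and found
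that it changes the answer. On the regular tree of degree $\delta\geq 3$, the
maximum {\it a posteriori} (MAP) estimator picks the culprit from any finite set of
equally likely suspects with probability at least $1/2$. This probability tends to
one as $\delta\to\infty$, uniformly in the number of suspects and in the number $n$
of infected nodes. Their proof uses two features of the regular tree: the
likelihood has a closed form, and the sizes of the branches form a P\'olya urn.

Both features disappear once the network has cycles. The descendants of different
nodes then compete for the same victims, and the traces of different sources mix.
Even rare collisions cannot simply be ignored, because their effect accumulates
over an unbounded number of generations. In this paper we give conditions on the
network, stated in terms of expansion alone, under which reliable detection
survives at large degree. We also show that the main condition is sharp.

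\subsection{Related Works}

Guarantees for the SI model that are uniform in $n$ have been developed mainly for
trees. Shah and Zaman \cite{SZ11,SZ16} analyzed the maximum likelihood (ML)
estimator on regular trees, where its limiting detection probability approaches
$1-\ln 2$ at large degree. They also treated geometric and random trees, and sparse
random graphs through their local tree structure. Following the work of Bubeck,
Devroye and Lugosi \cite{BDL} on attachment trees, Khim and Loh \cite{KL} built
confidence sets of bounded size on regular trees; see \cite{AB} for the optimal
size. Khim and Loh also showed that centrality-based estimators can fail on a
mildly irregular tree, and they named more general trees and graphs as the main
direction for further work.

For general networks there are approximations to the Bayes estimator \cite{KA} and
confidence sets with valid coverage \cite{DLX}, but these do not show that a late
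snapshot is informative. Guarantees on graphs with cycles are known for other
models, including independent cascades on Erd\H{o}s--R\'enyi graphs \cite{ZY},
attachment trees with added noise edges \cite{DLM}, and the trace of a random walk
\cite{GKP}. Surveys are given in \cite{TY,Zhan}. We know of no earlier lower bound
on the SI detection probability, uniform in $n$, for networks specified only by
their expansion.

Several ideas below come from elsewhere. Eigenfunctions of the mean operator of a
branching process give martingales, as in the work of Kesten and Stigum \cite{KS}
and Biggins \cite{Big}. Expansion above half the degree is the unique-neighbor
condition for expander codes \cite{SS}, and it is the limit of what eigenvalue
bounds can certify \cite{Kah}. Berinde et al.\ \cite{Ber} showed that it bounds
the adjacency matrix from below in $\ell^1$, and they extended this to $\ell^p$
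with $p$ near one for sufficiently good expanders. Our construction of
eigenfunctions is a weighted dual form of that fact. Treating interactions as a
small correction to an exact linear equation is the principle of the lace expansion
\cite{BS}, although we obtain the correction by a comparison argument. Our
counterexample is a one-sided version of a Diestel--Leader graph \cite{DL}.

\subsection{Our Contributions}

Let $\delta$ bound the degrees, and suppose that every finite node set $X$ has at
least $\beta\delta|X|$ neighbors.

1) For infinite networks with $\beta>1/2$, limited overlap of neighborhoods and
sufficiently large $\delta$, we construct an estimator whose error probability is
arbitrarily small for every source and every $n$. No regularity, symmetry, girth or
randomness of the network is assumed.

2) We show that $1/2$ cannot be lowered. Just below it, under the same overlap
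condition, the detection probability among $k$ suspects can tend to $1/k$ for
arbitrarily large $k$. We also show that the overlap condition cannot be dropped.

3) For large-degree finite networks whose small sets satisfy these conditions, we
obtain the same guarantee in a stated range of $n$ and $k$. When all nodes are
equally likely suspects, we obtain, again in a stated range of $n$, a confidence
set whose size depends neither on $n$ nor on the size of the network.

4) The main tool is a linearization of the SI generator, valid whenever the
adjacency norm is small compared with the degree. It converts a perturbed
eigenvalue equation on the nodes into an exact martingale that the observer can
evaluate, up to a scalar factor, from the snapshot.

These results are information-theoretic. We make no claim about running time, and
the required degree is not optimized.

\subsection{Organization}

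Section II sets up the model and the expansion conditions. Section III states the
results, constructs the martingales and proves the theorems. Section IV concludes.
The lemmas are proved in the Appendix.

\section{Rumor Spreading Model and Rumor Source Estimator}

This section defines the spreading process, the detection probability and the class
of networks. Table I collects the notation.

\begin{table}[ht]
\centering
\caption{Main Notation}
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\ \hline
$\delta$ & upper bound on the node degrees\\ \hline
$G_j$ & set of the first $j$ infected nodes\\ \hline
$b_j$ & number of edges leaving $G_j$\\ \hline
$S$, $k$ & suspect set and its size\\ \hline
$\Pc(n)$ & correct detection probability of the MAP estimator\\ \hline
$d_X(u)$ & number of neighbors of $u$ in $X$\\ \hline
$N(X)$ & set of nodes $u$ with $d_X(u)\geq 1$\\ \hline
$W$, $\Omega$ & a window, and $W\cup N(W)$\\ \hline
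$A$, $\rho$ & adjacency matrix induced on $\Omega$, and $\|A\|_2/\delta$\\ \hline
\end{tabular}
\end{table}

\subsection{Rumor Spreading Model}

The network $G=(V,E)$ is a connected simple undirected graph with degrees at most
$\delta$. The rumor starts at a node $s$ and crosses edges after independent
exponential delays of rate one. Thus $G_1=\{s\}$, and $G_{j+1}$ is obtained by
choosing one of the $b_j$ edges leaving $G_j$ uniformly at random and adding its
outer endpoint $w_{j+1}$. We put $w_1=s$. We write $\PP(\cdot|s)$ and $\EE_s$ for
the law and expectation of this Markov chain, and $X+w$ for $X\cup\{w\}$.

\subsection{Rumor Source Estimator}

The observer knows $G$ and sees only the node set $G_n$. For a set $S$ of $k$
equally likely suspects, the MAP estimator is correct with probability
\begin{equation}\label{eq:map}
\Pc(n)=\frac1k\sum_{X}\max_{s\in S}\PP(G_n=X|s).
\end{equation}
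The MAP estimator is optimal for its prior. Hence, if some estimator $\hat s$
satisfies $\PP(\hat s=s|s)\geq1-\varepsilon$ for every $s\in S$, then
$\Pc(n)\geq1-\varepsilon$, and the same bound holds for any other prior on $S$.

\subsection{Expanding Networks}

Let $\beta\in(0,1)$ and $\kappa\in(0,1/2]$. We call a node set
{\it $(\beta,\kappa)$-expanding} if each of its finite subsets $X$ satisfies
\begin{align}
|N(X)|&\geq\beta\delta|X|,\label{eq:exp}\\
\sum_{u\in V}\bigl(d_X(u)-\delta^{\kappa}\bigr)_+&\leq\kappa\delta|X|.
\label{eq:over}
\end{align}
The network is $(\beta,\kappa)$-expanding if $V$ is. Condition \eqref{eq:exp} is
vertex expansion. Condition \eqref{eq:over} is the {\it limited-overlap} condition:
after discarding at most $\kappa\delta|X|$ of the edges issuing from $X$, no node
is hit more than about $\delta^\kappa$ times.

A {\it window} is a finite nonempty set $W$ such that $\Omega=W\cup N(W)$ is
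$(\beta,\kappa)$-expanding and induces a connected subgraph. We let $A$ be the
adjacency matrix of that subgraph. The symbol $\|\cdot\|_p$ denotes the $\ell^p$
norm of a vector or the operator norm of a matrix on $\ell^p$. Inequalities,
absolute values and powers of vectors are entrywise.

\begin{proposition}\label{prop:struct}
Let $\beta>1/2$, let $W$ be a window, and put $m=\lfloor\beta\delta\rfloor$.\\
i) There are pairwise disjoint sets $F(v)\subseteq N(\{v\})$, $v\in W$, each of
size $m$.\\
ii) If $B\leq A$ is a zero-one matrix with row sums at most $b$, then for
$1\leq p<\infty$,
\begin{equation}\label{eq:schur}
\|B\|_p\leq b^{1-1/p}\delta^{\kappa/p}+\kappa^{1-1/p}\delta.
\end{equation}
iii) The ratio $\rho=\|A\|_2/\delta$ is at most
$\delta^{(\kappa-1)/2}+\sqrt\kappa$, and $\Omega$ has a linear order in which each
node has at most $\rho\delta$ earlier neighbors.
\end{proposition}

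\emph{Remark 1:} We always take $\delta\geq1/\kappa$. Then
$\rho\leq2\kappa^{1/4}$, so $\rho$ is small whenever $\kappa$ is.

\begin{proof}[Proof of Proposition \ref{prop:struct}]
Part i is Hall's theorem, applied to $m$ copies of each node of $W$.

For part ii, form a flow network with a left copy of $\Omega$ and a right copy of
$N(\Omega)$. A left node $v$ has supply $\deg(v)-\kappa\delta\geq0$, each arc from
$v$ to a neighbor has capacity one, and each right node can absorb $\delta^\kappa$.
By \eqref{eq:over}, every $X\subseteq\Omega$ satisfies
\[
\sum_u\min\{\delta^\kappa,d_X(u)\}\geq\sum_{v\in X}(\deg(v)-\kappa\delta).
\]
So the max-flow min-cut theorem routes the whole supply. Restricting the flow to
right nodes in $\Omega$ gives $A=A_0+A_1$ with $A_0,A_1\geq0$, where $A_0$ has
column sums at most $\delta^\kappa$ and $A_1$ has row sums at most $\kappa\delta$.
By H\"older's inequality, a nonnegative matrix with row sums at most $t_1$ and
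column sums at most $t_2$ has $\ell^p$ norm at most $t_1^{1-1/p}t_2^{1/p}$.
Applying this to the entrywise products of $B$ with $A_0$ and with $A_1$ gives
\eqref{eq:schur}.

The bound on $\rho$ is the case $B=A$, $p=2$. Every subgraph on nodes of $\Omega$
has average degree at most $\|A\|_2$, so it has a node of degree at most
$\rho\delta$. Placing such a node last, deleting it and repeating gives the order.
\end{proof}

\section{Detection Probability in Expanding Networks: Analytical Results}

We first state the results. We then construct the martingales that replace the
P\'olya urn of \cite{DZT}, and use them to prove the theorems.

\subsection{Main Results}

(1) The case of expansion above one half

\begin{theorem}\label{thm:main}
For every $\beta\in(1/2,1)$ and $\varepsilon\in(0,1)$ there is $\kappa>0$ with the
following property. On every infinite $(\beta,\kappa)$-expanding network with
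$\delta\geq1/\kappa$, there is an estimator $\hat s$ such that
\[
\PP\bigl(\hat s(G_n)=s\,\big|\,s\bigr)\geq1-\varepsilon
\qquad\text{for all }s\in V\text{ and all }n\geq1.
\]
In particular, $\Pc(n)\geq1-\varepsilon$ for every $n$, every suspect set and every
prior distribution on it.
\end{theorem}

\begin{corollary}\label{cor:cases}
Let $G$ be infinite and $\varepsilon\in(0,1)$. The conclusion of Theorem
\ref{thm:main} holds in each of the following cases.\\
i) $|N(X)|\geq(1-\eta)\delta|X|$ for all finite $X$, and $\delta\geq1/\eta$, where
$\eta>0$ depends only on $\varepsilon$.\\
ii) Condition \eqref{eq:exp} holds for all finite $X$ with $\beta>1/2$, the
adjacency operator of $G$ has norm at most $\lambda\sqrt\delta$, and
$\delta\geq\delta_0(\beta,\lambda,\varepsilon)$.
\end{corollary}

\emph{Remark 2:} Case i contains the regular trees of large degree. It also contains
the Cartesian product of such a tree with any connected graph of maximum degree at most
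$\eta\delta-1$, for example a grid, a clique or an expander. So the networks may
have short cycles through every node and need not resemble a tree on large scales.

\emph{Remark 3:} The estimator in Theorem \ref{thm:main} does not use the suspect
set. This does not conflict with the limit $1-\ln2$ for the ML estimator on regular
trees, because our estimator breaks the symmetry of the network. The effect is
already visible at $n=2$. Give every node of the regular tree one parent, and accuse
the parent in the infected pair. This rule succeeds with probability $1-1/\delta$
for every source, while a symmetric rule achieves $1/2$. It is the boundary effect
observed in \cite[Remark 3]{DZT}, made uniform over sources.

\medskip
(2) The case where one of the two conditions fails

\begin{theorem}\label{thm:conv}
i) For every $\delta\geq4$ there is an infinite network of maximum degree $\delta$
and adjacency norm at most $3\sqrt\delta$, with $|N(X)|\geq(\delta/2-1)|X|$ for all
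finite $X$, that has the following property. For every power of two $k$, some set
of $k$ suspects satisfies
\[
\lim_{n\to\infty}\Pc(n)=1/k.
\]
ii) In any network, if the suspects induce a subgraph of average degree $d$, then
$\Pc(n)\leq1-d/(2\delta)$ for all $n\geq2$.
\end{theorem}

\emph{Remark 4:} Consider the infinite networks that satisfy \eqref{eq:exp} and have
adjacency norm at most $3\sqrt\delta$, and take the infimum of $\Pc(n)$ over these
networks, all finite suspect sets and all $n$. By Corollary \ref{cor:cases}-ii, the
infimum tends to one as $\delta\to\infty$ if $\beta>1/2$. By Theorem
\ref{thm:conv}-i, it is zero for all large $\delta$ if $\beta<1/2$. Part ii shows
that \eqref{eq:over} cannot be omitted. The product of a regular tree with a clique
of about $\delta/10$ nodes satisfies \eqref{eq:exp} with $\beta$ about $0.9$, yet
the error among the nodes of one clique stays bounded away from zero.

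\medskip
(3) The case of finite networks

\begin{theorem}\label{thm:fin}
For every $\beta\in(1/2,1)$ and $\varepsilon\in(0,1)$ there is $\kappa>0$ with the
following property. Let $G$ be finite, let $\delta\geq1/\kappa$, and put
$\ell=\lceil6\ln n+\ln(3/\varepsilon)\rceil$.\\
i) If every set of at most $k\delta^{\ell+2}$ nodes is $(\beta,\kappa)$-expanding,
then $\Pc(n)\geq1-\varepsilon$ for every set of $k$ suspects.\\
ii) Suppose that every set of at most $\delta^{2\ell+2}$ nodes is
$(\beta,\kappa)$-expanding and that the source is uniform on $V$. Then from $G_n$
one can form a list of at most $K$ nodes that contains the source with probability
at least $1-\varepsilon$, where $K$ depends only on $\delta$, $\beta$ and
$\varepsilon$.
\end{theorem}

\emph{Remark 5:} If all sets of up to $|V|^{t}$ nodes are expanding, part ii allows
$n$ to be a power of $|V|$, with exponent of order $t/\ln\delta$. The theorem does
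not cover outbreaks that reach a constant fraction of a finite network.

\subsection{Exact Martingales for the Spreading Process}

(1) Linearization of the generator

Fix a window. The generator of the SI process on $\Omega$ acts on real functions
$\Phi$ of subsets of $\Omega$ by
\[
L\Phi(X)=\sum_{v\in\Omega}d_X(v)\,[\Phi(X+v)-\Phi(X)].
\]
If nodes could be infected repeatedly, the equation $A\varphi=\theta\varphi$ would
make $\sum_{v\in X}\varphi(v)$ an eigenfunction of the generator. The next lemma
shows that, for the true process, this additive function and this equation need only
small corrections. For a positive vector $h$, write
$[\varphi]_h=\max_v|\varphi(v)|/h(v)$. The proof is in Appendix-A.

\begin{lemma}\label{lem:lin}
Let $\alpha\in(0,1]$, $\theta=\alpha\delta$ and $\zeta=(2\sqrt\rho)^{\alpha/2}$.
Suppose that $\rho$ is below a positive threshold depending only on $\alpha$. Then
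for each $\varphi\in\mathbb{R}^\Omega$ there is a unique pair $(\Phi,f)$, with
$f\in\mathbb{R}^\Omega$, such that $\Phi(\{v\})=\varphi(v)$ for all $v$ and
\begin{equation}\label{eq:res}
\theta\Phi(X)-L\Phi(X)=\sum_{v\in X}f(v)\qquad\text{for all }X\subseteq\Omega.
\end{equation}
The pair depends linearly on $\varphi$, and $\Phi(\emptyset)=0$. For every positive
$h$ with $A(h^2)\leq\delta h^2$, and all $X$ and $w\notin X$,
\begin{align}
|\Phi(X+w)-\Phi(X)-\varphi(w)|&\leq2\zeta[\varphi]_h\,|X|^{\alpha/2}h(w),
\label{eq:lin1}\\
|f-(\theta\varphi-A\varphi)|&\leq2\zeta\delta[\varphi]_h\,h.\label{eq:lin2}
\end{align}
\end{lemma}

\emph{Remark 6:} By \eqref{eq:res}, if $f$ vanishes on $W$ then $L\Phi=\theta\Phi$
on every subset of $W$. So $|W|$ linear equations give $2^{|W|}$ exact identities,
and no error is left to accumulate as the infection grows.

\medskip
(2) One eigenfunction for each node

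From now on $\beta\in(1/2,1)$ is fixed. Put $c=(2\beta-1)/(16\beta)$. For a
{\it scale} $y\geq c^{-4}$, define
\begin{equation}\label{eq:par}
\alpha=c/y,\qquad\theta=\alpha\delta,\qquad a=y^{-3/2},\qquad p=\ln\delta/\ln y.
\end{equation}
Note that $c<1/16$ and $8a\leq\alpha$. We say that $\kappa$ is {\it small} if it is
below a positive threshold depending only on $\beta$ and $y$. The letter $C$
denotes constants that depend only on $\beta$. The next lemma is where
$\beta>1/2$ is essential. Its proof is in Appendix-B.

\begin{lemma}\label{lem:eig}
For small $\kappa$, every window carries functions $\Phi_x$ and positive vectors
$h_x$, $x\in\Omega$, such that for all $X\subseteq\Omega$ and $w\in\Omega$:\\
i) $L\Phi_x(X)=\theta\Phi_x(X)$ if $X\subseteq W$;\\
ii) $|\Phi_x(X)-\one\{x\in X\}|\leq C|X|^2/y$;\\
iii) $|\Phi_x(X+w)-\Phi_x(X)|\leq C(1+|X|)^{\alpha/2}h_x(w)$;\\
iv) $A(h_x^2)\leq a\delta h_x^2$, \ $\|h_x\|_p\leq1/c$, \ and \
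$\sum_{x\in\Omega}h_x(w)^4\leq c^{-4}$.
\end{lemma}

\medskip
(3) The martingales and their fluctuations

Let the source lie in $W$, and let $\tau$ be the smaller of $n$ and the first $j$
with $G_j\not\subseteq W$. Let $\cF_j$ be the history up to step $j\wedge\tau$. For
$j<\tau$ and small $\kappa$, condition \eqref{eq:exp} gives
\begin{equation}\label{eq:bj}
\delta j/2\leq(\beta\delta-1)j\leq b_j\leq\delta j.
\end{equation}
Define
\[
\nu_j=\prod_{i=1}^{j-1}\Bigl(1+\frac{\theta}{b_i}\Bigr)^{-1},\qquad
Z_j(x)=\nu_{j\wedge\tau}\,\Phi_x(G_{j\wedge\tau}),\qquad Z(x)=Z_n(x).
\]
For $j<\tau$, all neighbors of $G_j$ lie in $\Omega$, so
\[
\EE_s[\Phi_x(G_{j+1})|\cF_j]=\Phi_x(G_j)+\frac{L\Phi_x(G_j)}{b_j}
=\Bigl(1+\frac{\theta}{b_j}\Bigr)\Phi_x(G_j).
\]
Hence $Z_j(x)$ is a martingale. The observer does not know $\nu_n$. However, on the
event $G_n\subseteq W$, the snapshot determines the vector $Z$ up to a positive
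factor. The following bounds are proved in Appendix-C.

\begin{lemma}\label{lem:mart}
Let $\kappa$ be small, $s\in W$ and $J\geq1$. Let $r\geq y^{3/2}$ be an integer.
There is a constant $C'$, depending only on $\beta$, $y$ and $r$, such that:\\
i) $\EE_s\bigl[(Z(x)-\one\{x\in G_{J\wedge\tau}\})^2\,\big|\,\cF_J\bigr]
\leq CJ^4y^{-1/2}$ for every $x\in\Omega$;\\
ii) $\sum_xZ_J(x)^4\leq CJ^4$, and
$\EE_s\sum_x|Z(x)-Z_J(x)|^{2r}\leq C'J^{-\alpha r/2}$;\\
iii) if also $r\geq p/2$, then $\sum_{s'\in W}\EE_{s'}|Z(x)|^{2r}\leq C'$ for every
$x\in\Omega$.
\end{lemma}

\emph{Remark 7:} Part i tests whether one given node was infected early, with an
error that does not grow with $n$. The test cannot be applied to all nodes at once,
since their number is unbounded. Part ii lets us first reduce the candidates to a
bounded list.

\subsection{Proof of Theorem \ref{thm:main}: Expansion Above One Half}

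We first construct the estimator within one window.

\begin{proposition}\label{prop:win}
For every $\beta\in(1/2,1)$ and $\varepsilon\in(0,1)$, all sufficiently small
$\kappa$ have the following property. If $\delta\geq1/\kappa$, then every window
$W$ admits an estimator $\hat s$ with
\[
\PP\bigl(G_n\subseteq W,\ \hat s(G_n)\neq s\,\big|\,s\bigr)\leq\varepsilon
\qquad\text{for all }s\in W,\ n\geq1.
\]
\end{proposition}

\begin{proof}
We use two scales $y_1,y_2$ and mark the corresponding objects by superscripts.
Constants $y_1,Q,J,y_2$ and finally $\kappa$ will be chosen in this order,
depending only on $\beta$ and $\varepsilon$. This is possible because the constants
in Lemma \ref{lem:mart} do not depend on $\kappa$, $\delta$, $W$ or $n$. Given
$G_n\subseteq W$, form
\begin{align*}
\cL_1&=\Bigl\{x\in\Omega:\ |\Phi^{(1)}_x(G_n)|\geq
\frac1{2Q}\max_{z\in\Omega}|\Phi^{(1)}_z(G_n)|\Bigr\},\\
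\cL_2&=\Bigl\{x\in\cL_1:\ \Phi^{(2)}_x(G_n)\geq
\frac12\max_{z\in\cL_1}\Phi^{(2)}_z(G_n)\Bigr\}.
\end{align*}
Let $\hat s$ be the first element of $\cL_2$ in the order of Proposition
\ref{prop:struct}-iii. If $\cL_2$ is empty or $G_n\not\subseteq W$, choose $\hat s$
arbitrarily. On the event $G_n\subseteq W$ we have $\tau=n$, and the lists are
unchanged if $\Phi^{(i)}_x(G_n)$ is replaced by $Z^{(i)}(x)$. We exclude five
events, each of probability at most $\varepsilon/5$.

(1) The first list is short and contains the source.
By Lemma \ref{lem:mart}-i with $J=1$, we can choose $y_1$ so that
$Z^{(1)}(s)\geq1/2$ outside the first event. By Lemma \ref{lem:mart}-ii with $J=1$
and $r=\lceil y_1^{3/2}\rceil$, we can choose $Q\geq1$ so that
$\max_x|Z^{(1)}(x)|\leq Q$ outside the second. By the same lemma, we can then choose
$J$ so that
\[
\max_x|Z^{(1)}(x)-Z^{(1)}_J(x)|\leq\frac1{8Q}
\]
outside the third. Off these events, $s\in\cL_1$ and every $x\in\cL_1$ has
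$|Z^{(1)}(x)|\geq1/(4Q)$. Therefore
\[
\cL_1\subseteq\cL^\ast:=\{x:\ |Z^{(1)}_J(x)|\geq1/(8Q)\}.
\]
The set $\cL^\ast$ is $\cF_J$-measurable, and $|\cL^\ast|\leq C(8QJ)^4$ by Lemma
\ref{lem:mart}-ii.

(2) The second list contains only nodes infected early.
Condition on $\cF_J$ and apply Lemma \ref{lem:mart}-i at scale $y_2$ to each element
of $\cL^\ast$. The probability that some $x\in\cL^\ast$ violates
\[
|Z^{(2)}(x)-\one\{x\in G_{J\wedge\tau}\}|\leq1/4
\]
is at most $C(8QJ)^4J^4y_2^{-1/2}$. Choose $y_2$ to make this at most
$\varepsilon/5$, and exclude this fourth event. Since $s\in\cL_1$, the threshold
defining $\cL_2$, expressed in terms of $Z^{(2)}$, lies in $[3/8,5/8]$. Hence
$\cL_2=\cL_1\cap G_{J\wedge\tau}$, and this set contains $s$.

(3) The source comes first.
At a step $j<\tau$, at most $\rho\delta j$ of the edges leaving $G_j$ lead from an
infected node to an earlier node in the order. By \eqref{eq:bj}, such an edge is
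used with conditional probability at most $2\rho$. Choose $\kappa$ small for both
scales and such that $2J\rho\leq\varepsilon/5$. Outside a fifth event, every
transmission that builds $G_{J\wedge\tau}$ goes forward in the order. Then $s$ is
the first element of $G_{J\wedge\tau}$, and so $\hat s=s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $W_i$ be the ball of radius $i$ around a fixed node. Each $W_i$ is a window. Let
$\hat s_i$ be the estimator of Proposition \ref{prop:win}. We may assume
$\hat s_i(X)\in X$, since any other answer is wrong. There are countably many
snapshots, each with finitely many possible answers. So along a subsequence,
$\hat s_i(X)$ is eventually equal to a limit $\hat s(X)$ for every $X$. For fixed
$s$ and $n$, only finitely many snapshots can occur, and they all lie in $W_i$ for
large $i$. Thus $\PP(\hat s(G_n)\neq s|s)\leq\varepsilon$.
\end{proof}

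\begin{proof}[Proof of Corollary \ref{cor:cases}]
For part i, take $\kappa\leq1/4$ from Theorem \ref{thm:main} with $\beta=3/4$, and
put $\eta=\kappa$. The left side of \eqref{eq:over} is at most
$\sum_u(d_X(u)-1)_+\leq\delta|X|-|N(X)|\leq\kappa\delta|X|$. For part ii, use
$(d-t)_+\leq d^2/(4t)$ for $t>0$. The left side of \eqref{eq:over} is then at most
$\lambda^2\delta^{1-\kappa}|X|/4$, which is below $\kappa\delta|X|$ for large
$\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}: Failure of the Conditions}

\begin{proof}[Proof of Theorem \ref{thm:conv}-i]
The nodes are the triples $(j,z,u)$, where $j,z\geq0$ are integers and $u$ is a word
of length $j$ over an alphabet of size $\delta-2$. Join $(j,z,u)$ to its $\delta-2$
{\it children} $(j+1,\lfloor z/2\rfloor,ui)$, where $i$ runs over the alphabet. A
node with $j\geq1$ has exactly two parents, so the maximum degree is $\delta$. The
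network is connected, because every node descends from level $j=0$ and any two nodes
of that level have a common descendant. Counting children gives
$|N(X)|\geq(\delta-2)|X|/2$. The parent-to-child matrix has row sums $\delta-2$ and
column sums at most two. So the adjacency norm is at most
$2\sqrt{2(\delta-2)}\leq3\sqrt\delta$.

For $k=2^b$, let $S=\{(0,z,\emptyset):z<2^b\}$, and consider the finite set
\[
Y=\{(j,z,u):\ j<b,\ z<2^{b-j}\}.
\]
For $0\leq t<2^b$, define a map that fixes all nodes outside $Y$ and sends
$(j,z,u)\in Y$ to $(j,z\oplus\lfloor t/2^j\rfloor,u)$, where $\oplus$ is bitwise
addition modulo two. Deleting the last binary digit commutes with $\oplus$, and
$\lfloor t/2^b\rfloor=0$. Moreover, a node outside $Y$ has no child in $Y$. So this
involution is an automorphism. These automorphisms act transitively on $S$, and they
map every snapshot $X\supseteq Y$ to itself. For such $X$, the likelihood
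$\PP(G_n=X|s)$ is therefore the same for all $s\in S$. By \eqref{eq:map},
\[
\frac1k\leq\Pc(n)\leq\frac1k+\frac1k\sum_{s\in S}\PP(Y\not\subseteq G_n|s).
\]
A given susceptible neighbor of $G_j$ is infected next with probability at least
$1/(\delta j)$. These probabilities have a divergent sum, so every node is
eventually infected almost surely. Hence the last term tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}-ii]
Given $G_2$, the snapshot $G_n$ is independent of the source, so
$\Pc(n)\leq\Pc(2)$. Let $\{u,v\}$ be an edge inside $S$. Whatever the estimator
answers on the snapshot $\{u,v\}$, it is wrong for one of the two sources. This
contributes at least $1/(k\delta)$ to the error, and there are $kd/2$ such edges.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fin}: Finite Networks}

In both parts, \eqref{eq:bj} holds for all $j<n$, because $n\leq\delta^{\ell+2}$.
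Let $I_j=\sum_{v\in G_j}e^{\operatorname{dist}(s,v)}$. Each infected node has at
most $\delta$ outgoing edges, and each edge increases the distance from $s$ by at
most one. Thus
\[
\EE_s I_{j+1}\leq(1+2e/j)\,\EE_sI_j\leq(1+1/j)^6\,\EE_sI_j .
\]
It follows that $\EE_sI_n\leq n^6$, and so
\begin{equation}\label{eq:rad}
\PP(G_n\text{ contains a node at distance more than }\ell\text{ from }s\,|\,s)
\leq n^6e^{-\ell}\leq\varepsilon/3.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fin}-i]
Let $W$ consist of the nodes within distance $\ell$ of $S$. Then
$|W\cup N(W)|\leq k\delta^{\ell+2}$. The part of $W$ in each connected component of
$W\cup N(W)$ is a window, and a snapshot contained in $W$ lies in exactly one of
these windows. Apply Proposition \ref{prop:win} with error $\varepsilon/2$ in that
window, and use \eqref{eq:rad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fin}-ii]
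For each node $z$, the ball $W_z$ of radius $2\ell$ around $z$ is a window. Let
$\Psi_z$ be the function $\Phi_z$ built in this window, and let $Z^z$ be the final
value of its martingale. We use the same scale $y$ for all $z$. By Lemma
\ref{lem:mart}-i, we can choose $y$ so that $\PP(Z^s<1/2|s)\leq\varepsilon/3$ for
every $s$. The list consists of the $K$ nodes with the largest values of
$|\Psi_z(G_n)|$ among those $z\in G_n$ with $G_n\subseteq W_z$, or of all such
nodes if there are fewer than $K$.

Let $r=\lceil\max\{y^{3/2},p/2\}\rceil$. For source $s$, let $n_s$ be the number of
nodes $z$ with $s\in W_z$ and $|Z^z|\geq1/2$. Exchanging the order of summation and
using Lemma \ref{lem:mart}-iii gives
\[
\frac1{|V|}\sum_{s}\EE_sn_s\leq\frac{4^r}{|V|}\sum_z\sum_{s\in W_z}
\EE_s|Z^z|^{2r}\leq4^rC'.
\]
With $K=\lceil3\cdot4^rC'/\varepsilon\rceil$, a uniform source therefore has
$n_s>K$ with probability at most $\varepsilon/3$.

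Outside the event in \eqref{eq:rad}, every $z\in G_n$ satisfies $G_n\subseteq W_z$.
Then $Z^z=\nu_n\Psi_z(G_n)$, with the same factor $\nu_n$ for all these $z$. If
also $Z^s\geq1/2$ and $n_s\leq K$, the source is on the list.
\end{proof}

\section{Conclusion}

Reliable detection among suspects, established in \cite{DZT} for regular trees,
holds on every infinite network of large degree with limited overlap and vertex
expansion $\beta>1/2$. It can fail completely for any fixed $\beta<1/2$. The proof
replaces the P\'olya urn by exact martingales that remain available when the
network has cycles.

Two questions remain open. Reliable detection for all suspect sets requires every
finite subgraph to have average degree $o(\delta)$, and we do not know whether this
weaker condition can replace \eqref{eq:over}. We also do not know whether the
guarantee of Theorem \ref{thm:main} can be attained in time polynomial in $n$.

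\appendices
\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:lin}}

Since $L$ generates a finite Markov chain and $\theta>0$, each $f$ determines a
unique solution $\Phi$ of \eqref{eq:res}, and $\Phi(\emptyset)=0$. Define
$\varphi(v)=\Phi(\{v\})$. We prove \eqref{eq:lin1} and \eqref{eq:lin2} for every
such triple. Then \eqref{eq:lin2} with $h\equiv1$ shows that the linear map
$f\mapsto\varphi$ is injective. It is therefore bijective, which gives the
remaining claims. All nodes and adjacencies in this proof are within $\Omega$.

(1) Equations for the differences.
Put $\psi(X,w)=\Phi(X+w)-\Phi(X)$, which is zero for $w\in X$. For all $v$ and $w$,
\[
\psi(X+w,v)-\psi(X,v)=\psi(X+v,w)-\psi(X,w).
\]
Let $w\notin X$, so that $d_{X+w}(v)=d_X(v)+\one\{v\sim w\}$. Subtracting
\eqref{eq:res} at $X$ from \eqref{eq:res} at $X+w$ gives
\begin{equation}\label{eq:psi}
\theta\psi(X,w)=f(w)+\sum_vd_X(v)[\psi(X+v,w)-\psi(X,w)]+\sum_{v\sim w}\psi(X+w,v).
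\end{equation}
For disjoint sets $X$ and $Y$, put $D(X,Y,w)=\psi(X,w)-\psi(X\cup Y,w)$. If
$w\notin X\cup Y$, subtracting two instances of \eqref{eq:psi} cancels $f(w)$ and
gives $\theta D=\mathcal{M}D$ at $(X,Y,w)$, where
\begin{align}
\mathcal{M}D(X,Y,w)={}&\sum_{v\notin X}d_X(v)\,
[D(X+v,Y\setminus\{v\},w)-D(X,Y,w)]\nonumber\\
&+\sum_{v\notin X\cup Y}d_Y(v)\,[D(X,Y+v,w)-D(X,Y,w)]
+\sum_{v\sim w}D(X+w,Y,v).\label{eq:M}
\end{align}
In the remaining cases, $D=0$ for $w\in X$, and $D=\psi(X,w)$ for $w\in Y$.

(2) A supersolution.
Put $\gamma=\alpha/2$ and $\mu=\sqrt\rho\,\delta$, and assume $\rho\leq1/4$. The
matrix $\Gamma=\sum_{i\geq0}(A/\mu)^i$ is well defined and has positive entries. It
satisfies $\Gamma\geq I$ and $A\Gamma=\Gamma A\leq\mu\Gamma$ entrywise. Let
$g_Y=\Gamma\one_Y$, and define
\[
U(X,Y,w)=h(w)\,(1+|X|)^{\gamma}\,g_Y(w)^{\gamma}.
\]
We claim that $\mathcal{M}U\leq\theta U$ whenever $w\notin X\cup Y$. Both sides
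vanish if $Y$ is empty. Otherwise we bound the three sums in \eqref{eq:M}
separately.

In the first sum, removing $v$ from $Y$ can only decrease $g_Y$. Adding $v$ to $X$
multiplies $(1+|X|)^\gamma$ by at most $1+\gamma/(1+|X|)$. Since
$\sum_vd_X(v)\leq\delta|X|$, this sum is at most $\gamma\delta U=\theta U/2$.

In the second sum, concavity gives
$g_{Y+v}(w)^\gamma-g_Y(w)^\gamma\leq\gamma g_Y(w)^{\gamma-1}\Gamma(w,v)$. Also
$\sum_v\Gamma(w,v)d_Y(v)=(\Gamma A\one_Y)(w)\leq\mu g_Y(w)$. So this sum is at most
$\gamma\mu U$.

In the third sum, H\"older's inequality with weights $1/2$, $\gamma$ and
$1/2-\gamma$ gives
\[
\sum_{v\sim w}h(v)g_Y(v)^\gamma
\leq\bigl(\delta h(w)^2\bigr)^{1/2}\bigl(\mu g_Y(w)\bigr)^{\gamma}\delta^{1/2-\gamma}
=\delta\rho^{\gamma/2}h(w)g_Y(w)^\gamma .
\]
Since $(2+|X|)^\gamma\leq2(1+|X|)^\gamma$, this sum is at most
$2\delta\rho^{\gamma/2}U$. The claim follows once
$\sqrt\rho+2\rho^{\gamma/2}\leq\alpha/2$.

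(3) Comparison.
Let
\[
\Lambda=\max_{X,w}\frac{|\psi(X,w)|}{(1+|X|)^\gamma h(w)},
\]
which is finite. We show that $|D|\leq\Lambda U$ by downward induction on
$2|X|+|Y|$. For $w\in X$ this is trivial. For $w\in Y$ it follows from
$g_Y(w)\geq1$. For $w\notin X\cup Y$, move the terms $-D(X,Y,w)$ in
$\theta D=\mathcal{M}D$ to the left side. This expresses $D(X,Y,w)$ as a
nonnegative linear combination of values of $D$ with larger $2|X|+|Y|$. By step (2),
$U(X,Y,w)$ is at least the same combination of values of $U$. This completes the
induction.

(4) Closing the bound.
For $w\notin Y$,
\[
g_Y(w)=((\Gamma-I)\one_Y)(w)\leq\frac{\sqrt\rho}{1-\sqrt\rho}\,|Y|^{1/2}
\leq2\sqrt\rho\,|Y|.
\]
Step (3) with $X=\emptyset$ now yields
\[
|\varphi(w)-\psi(Y,w)|\leq\Lambda\zeta|Y|^\gamma h(w).
\]
Hence $\Lambda\leq[\varphi]_h+\zeta\Lambda$. If $\rho$ is so small that
$\zeta\leq1/2$, then $\Lambda\leq2[\varphi]_h$, and \eqref{eq:lin1} follows.
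Finally, \eqref{eq:psi} at $X=\emptyset$ reads
$f(w)=\theta\varphi(w)-\sum_{v\sim w}\psi(\{w\},v)$. Together with \eqref{eq:lin1}
and $Ah\leq(\delta A(h^2))^{1/2}\leq\delta h$, this gives \eqref{eq:lin2}.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:eig}}

(1) A right inverse.
Take $m$ and the sets $F(v)$ from Proposition \ref{prop:struct}. Define matrices on
$\Omega$ as follows. Let $M(v,u)=1$ if $v\in W$ and $u\in F(v)$, and let $M(v,u)=0$
otherwise. Put $R=M^{\mathsf T}/m$. Let $B$ agree with $A-M$ in the rows indexed by
$W$, and let its other rows be zero. Since the sets $F(v)$ are disjoint,
\[
MR\varphi=\varphi\ \text{ on }W,\qquad\|RM\|_p\leq1,\qquad\|R\|_p\leq m^{-1+1/p}.
\]
The row sums of $B$ are at most $\delta-m$.

Recall that $\delta^{1/p}=y$ and $\delta\geq1/\kappa$. For small $\kappa$ we have
$p\geq4$ and $m\geq\delta/2$, so $\|R\|_p\leq2y/\delta$. By \eqref{eq:schur},
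\[
\|RB\|_p\leq\Bigl(\frac{\delta-m}{m}\Bigr)^{1-1/p}y^\kappa+2y\sqrt\kappa,
\qquad\|A\|_{p/2}\leq\delta\,(y^{2\kappa-2}+\sqrt\kappa).
\]
As $\kappa\to0$, we have $p\to\infty$ and $(\delta-m)/m\to(1-\beta)/\beta=1-16c$.
So for small $\kappa$, both $\|RB\|_p$ and $\|RB\|_\infty$ are at most $1-12c$.
Since $2\theta\|R\|_p\leq4c$, we also get
\begin{equation}\label{eq:norms}
\|R(2\theta I+B)\|_p\leq1-8c,\qquad\|A\|_{p/2}\leq2\delta/y^2.
\end{equation}

(2) The weights.
For nonnegative vectors $h$, define
\[
Th=\frac{R(2\theta h+Bh)}{1-4c}+\Bigl(\frac{A(h^2)}{a\delta}\Bigr)^{1/2}.
\]
This map is continuous and monotone. By \eqref{eq:norms} and $y\geq c^{-4}$,
\[
\|Th\|_p\leq(1-4c+\sqrt2\,y^{-1/4})\|h\|_p\leq(1-2c)\|h\|_p.
\]
Let $e_x$ be the indicator vector of $x$. The iteration
$h\mapsto e_x+RMe_x+Th$, started at zero, is increasing and stays in the $\ell^p$
ball of radius $1/c$. Its limit $h_x$ satisfies
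\begin{equation}\label{eq:h}
h_x=e_x+RMe_x+Th_x .
\end{equation}
In particular, $A(h_x^2)\leq a\delta h_x^2$ and
$R(2\theta h_x+Bh_x)\leq(1-4c)h_x$. Since $h_x(x)\geq1$ and $\Omega$ is connected,
the first inequality shows that $h_x$ is positive.

For a nonnegative vector $t=(t_x)$, put $\bar h=(\sum_xt_x^2h_x^2)^{1/2}$.
Minkowski's inequality applied to \eqref{eq:h} gives $\bar h\leq t+RMt+T\bar h$.
Hence $\|\bar h\|_p\leq\|t\|_p/c$. Choosing $t_x=h_x(w)$, we obtain
\[
\|t\|_4^2=\bar h(w)\leq\|t\|_p/c\leq\|t\|_4/c .
\]
This completes part iv.

(3) The eigenfunctions.
Take $\kappa$ so small that Lemma \ref{lem:lin} applies with $2\zeta\leq\alpha$. In
the notation of that lemma, define the linear map
$\Pi\varphi=f-(\theta\varphi-A\varphi)$. By \eqref{eq:lin2},
$|\Pi\varphi|\leq\theta[\varphi]_{h_x}h_x$. Therefore
\[
|R(\theta\varphi+\Pi\varphi-B\varphi)|\leq[\varphi]_{h_x}R(2\theta h_x+Bh_x)
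\leq(1-4c)[\varphi]_{h_x}h_x.
\]
By the contraction principle, there is a solution of
\begin{equation}\label{eq:phi}
\varphi_x=e_x-RMe_x+R(\theta\varphi_x+\Pi\varphi_x-B\varphi_x).
\end{equation}
Since $|e_x-RMe_x|\leq h_x$, it satisfies $[\varphi_x]_{h_x}\leq1/(4c)$. Let
$(\Phi_x,f_x)$ be the pair that Lemma \ref{lem:lin} assigns to $\varphi_x$.
Applying $M$ to \eqref{eq:phi} gives $A\varphi_x=\theta\varphi_x+\Pi\varphi_x$ on
$W$. This says that $f_x=0$ on $W$, so part i follows from \eqref{eq:res}. Part iii
follows from \eqref{eq:lin1}.

For part ii, rewrite \eqref{eq:phi} as
\[
\varphi_x-e_x=-R(M+B)e_x+R(\theta\varphi_x+\Pi\varphi_x)-RB(\varphi_x-e_x).
\]
We have $\|R\|_\infty\leq1/m$, $\|RB\|_\infty\leq1-12c$ and $h_x\leq1/c$. Hence
\[
12c\,\|\varphi_x-e_x\|_\infty\leq\frac1m+\frac{\theta}{2c^2m}\leq\frac Cy,
\]
where we used $\delta\geq y$. Now build $X$ one node at a time. By \eqref{eq:lin1}
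and $2\zeta\leq c/y$, each added node $w$ changes $\Phi_x$ by $e_x(w)$, up to an
error of at most $C|X|/y$. Summing over the nodes of $X$ proves part ii.
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:mart}}

(1) The increments.
For $j\leq\tau$, \eqref{eq:bj} and $(1+1/i)^\alpha\leq1+\alpha/i$ give
\begin{equation}\label{eq:nu}
1-2\alpha j\leq\nu_j\leq j^{-\alpha}.
\end{equation}
Put $\sigma_j(x)=\sum_{i\leq j\wedge\tau}h_x(w_i)^2$. We omit $x$ when it is fixed.
By Lemma \ref{lem:eig}-iv, on $\{j<\tau\}$,
\begin{equation}\label{eq:sig}
\EE_s[\sigma_{j+1}-\sigma_j|\cF_j]\leq\frac1{b_j}\sum_{u\in G_j}(A(h_x^2))(u)
\leq\frac{2a}{j}\sigma_j.
\end{equation}
On $\{j\geq\tau\}$ the increment is zero. Next, let
\[
\xi_{j+1}=\nu_{j+1}[\Phi_x(G_{j+1})-\Phi_x(G_j)]\ \text{ if }j<\tau,
\qquad\xi_{j+1}=0\ \text{ otherwise}.
\]
Then $Z_{j+1}-Z_j=\xi_{j+1}-\EE_s[\xi_{j+1}|\cF_j]$. By Lemma \ref{lem:eig}-iii and
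\eqref{eq:nu},
\begin{equation}\label{eq:xi}
\xi_{j+1}^2\leq C(j+1)^{-\alpha}(\sigma_{j+1}-\sigma_j).
\end{equation}

(2) Proof of part i.
We have $\sigma_J\leq J/c^2$. So \eqref{eq:sig} gives
$\EE_s[\sigma_j|\cF_J]\leq CJj^{2a}$ for $j\geq J$. Martingale increments are
orthogonal, and $8a\leq\alpha$. Hence \eqref{eq:sig} and \eqref{eq:xi} give
\[
\EE_s[(Z-Z_J)^2|\cF_J]\leq CJa\sum_{j\geq1}j^{-1-\alpha+2a}
\leq\frac{CJa}{\alpha}\leq CJy^{-1/2}.
\]
By Lemma \ref{lem:eig}-ii and \eqref{eq:nu},
$|Z_J(x)-\one\{x\in G_{J\wedge\tau}\}|\leq CJ^2/y$. Part i follows.

(3) Higher moments of $\sigma_j$.
Let $q_j$ denote either $\sum_x\EE_s\sigma_j(x)^r$ with $s$ fixed, or
$\sum_{s\in W}\EE_s\sigma_j(x)^r$ with $x$ fixed. In the second case we assume
$r\geq p/2$. We claim that in both cases
\begin{equation}\label{eq:q}
q_j\leq C'j^{4ar}.
\end{equation}
There is a constant $C_r$, depending only on $r$, such that
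$(\sigma+t)^r\leq\sigma^r+2r\sigma^{r-1}t+C_rt^r$ for all $\sigma,t\geq0$. With
\eqref{eq:sig}, this gives
\[
q_{j+1}\leq(1+4ar/j)\,q_j+C_r\,\omega_j,
\]
where $\omega_j$ is the corresponding sum of $\EE_s[h_x(w_{j+1})^{2r};\,j<\tau]$.

In the first case, Lemma \ref{lem:eig}-iv and $r\geq2$ give
$\omega_j\leq c^{-2r}$. In the second case, put
\[
u_j=\max_w\sum_{s\in W}\PP(w\in G_{j\wedge\tau}|s).
\]
At a step $j<\tau$, node $w$ is infected with conditional probability at most
$2d_{G_j}(w)/(\delta j)$. So $u_{j+1}\leq(1+2/j)u_j$, and $u_1=1$ gives
$u_j\leq j^2$. Since $2r\geq p$,
\[
\omega_j\leq u_{j+1}\sum_wh_x(w)^{2r}\leq c^{-2r}(j+1)^2.
\]
In both cases $q_1\leq c^{-2r}$. Since $4ar\geq4$, we have
$1+4ar/j\leq(1+1/j)^{4ar}$, and therefore
\[
\frac{q_{j+1}}{(j+1)^{4ar}}\leq\frac{q_j}{j^{4ar}}+\frac{C_rc^{-2r}}{(j+1)^2}.
\]
Summing over $j$ proves \eqref{eq:q}.

(4) Proof of parts ii and iii.
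By \eqref{eq:sig}, \eqref{eq:xi} and summation by parts,
\[
\sum_{j\geq J}(Z_{j+1}-Z_j)^2
\leq C\sum_{j\geq J}(j+1)^{-\alpha}\Bigl(\sigma_{j+1}-\sigma_j+\frac{\sigma_j}{j}\Bigr)
\leq C\sum_{j\geq J}j^{-1-\alpha}\sigma_j .
\]
Burkholder's inequality \cite{Bur} bounds the $2r$-th moment of a martingale started
at zero by a constant, depending only on $r$, times the $r$-th moment of the sum of
its squared increments. Apply it to $Z-Z_J$, and then use Minkowski's inequality and
\eqref{eq:q}. With the sum taken over $x$ or over $s$ as in step (3),
\begin{equation}\label{eq:tail}
\Bigl(\sum\EE_s|Z(x)-Z_J(x)|^{2r}\Bigr)^{1/r}
\leq C'\sum_{j\geq J}j^{-1-\alpha}q_j^{1/r}
\leq C'\sum_{j\geq J}j^{-1-\alpha/2}\leq C'J^{-\alpha/2}.
\end{equation}
This proves the second bound of part ii. For the first bound, Lemma
\ref{lem:eig}-iii and \eqref{eq:nu} give
$|Z_J(x)|\leq C\sum_{i\leq J\wedge\tau}h_x(w_i)$. By Lemma \ref{lem:eig}-iv, the
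$\ell^4$ norm of this vector is at most $CJ$.

Finally, under source $s$ we have $|Z_1(x)|\leq Ch_x(s)$, and
$\sum_sh_x(s)^{2r}\leq c^{-2r}$ when $2r\geq p$. Together with \eqref{eq:tail} at
$J=1$, this proves part iii. \hfill$\square$

\end{document}
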